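\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{invariant}[theorem]{Invariant}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\op}[1]{\ensuremath{\mathtt{#1}}}
\newcommand{\vr}[1]{\ensuremath{\mathit{#1}}}
\newcommand{\FI}{\ensuremath{\mathtt{F\&I}}}
\newcommand{\kw}[1]{\textbf{#1}}

\title{Queue-Based Mutual Exclusion with\\ Doubly Logarithmic Aborts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a deterministic first-come first-served mutual exclusion algorithm for $N$ processes in which a waiting process may abort. In the worst case, a passage that enters the critical section incurs $O(1)$ remote memory references (RMRs) and an aborted passage incurs $O(\log\log N)$. These bounds hold in both the cache-coherent and the distributed shared memory models. The algorithm uses read, write, compare-and-swap and fetch-and-increment on polynomially many words of $O(\log N)$ bits. For this word size, the best previous worst-case bounds for long-lived abortable locks were $O(\log N/\log\log N)$ in general and $O(\log N)$ with first-come first-served order.

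We first reduce the problem to a deletion-only data structure called \emph{GapList}, and then implement GapList in two ways. The second implementation uses fetch-and-add on words of $W=\Omega(\log N)$ bits. It lowers the cost of an abort to $O(\log(2+\log_W N))$ in the worst case and $O(1)$ amortized.
\end{abstract}

\section{Introduction}

In the mutual exclusion problem \cite{dijkstra}, asynchronous processes share a \emph{critical section} (CS) that only one of them may occupy at a time. A process leaves its \emph{non-critical section} (NCS), runs an entry protocol, uses the CS, and returns through an exit protocol. Queue locks solve the problem by lining up the contenders and having each one notify the next. They serve processes in \emph{first-come first-served} (FCFS) order.

An ordinary queue lock commits a process to waiting until it reaches the front. This is unsuitable when processes have deadlines, or must back off to resolve a deadlock. An \emph{abortable} lock \cite{scottscherer,scott,jayanti03} lets a waiting process withdraw in a bounded number of its own steps. The difficulty is that a long run of adjacent processes may withdraw concurrently, and somebody must then connect the two ends of the gap.

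\subsection{Time Complexity of Abortable Mutual Exclusion}

The cost of a lock is measured in \emph{remote memory references} (RMRs) per passage, in either the cache-coherent (CC) or the distributed shared memory (DSM) model. Without aborts, $O(1)$ RMRs suffice in both. Golab \cite{golab} proves this for a generic queue lock that is FCFS and lockout-free and has a bounded exit protocol.

With aborts, constant cost is known in the amortized sense \cite{jj}, which still allows an individual passage to be expensive. To our knowledge, the best worst-case bound for $N$ processes and $W$-bit words has been $O(\log_W N)$ \cite{am,km}. This is $O(\log N/\log\log N)$ for the usual word size $W=\Theta(\log N)$. The long-lived locks that attain it are not FCFS, and for long-lived FCFS locks the best bound has been $O(\log N)$ \cite{jayanti03}.

\subsection{Contributions of This Paper}

We show that the guarantees of \cite{golab} can be kept in the presence of aborts, and that aborts can be made exponentially cheaper than in the worst-case bounds above. Our lock is deterministic, long-lived, FCFS and lockout-free. It has the following costs in both models, provided that $W\ge c\log N$ for a suitable constant $c$.

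\begin{itemize}
\item A passage that enters the CS incurs $O(1)$ RMRs in the worst case, however many other passages abort. Its exit protocol takes $O(1)$ steps.
\item With read, write, compare-and-swap and fetch-and-increment, an aborted passage incurs $O(\log\log N)$ RMRs in the worst case (Theorem~\ref{thm:main}).
\item With fetch-and-add as well, an aborted passage incurs $O(\log(2+\log_W N))$ RMRs in the worst case, and the amortized cost of a passage is $O(1)$ (Theorem~\ref{thm:faa}).
\end{itemize}

The construction has two parts. The first is a data structure, GapList, that closes gaps in an array. It has the recursive shape of a van Emde Boas tree. At each level, one fetch-and-increment sends a deleting process into exactly one of two subproblems. The result is not linearizable, but it bridges a gap correctly once the deletions inside that gap are complete, and a lock needs no more.

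The second part keeps the array short. While one process occupies the CS, others can arrive and abort without limit, so the waiting processes must be compacted from time to time. We do this without waking them or changing their order, by a sequential background program that every passage advances by $O(1)$ steps.

Compared with \cite{golab}, we need compare-and-swap as an additional primitive, and we use $O(N^4\log\log N)$ words of memory. All counters are bounded. We do not prove that our bound on aborts is optimal.

\section{Related Work}

Constant-RMR queue locks go back to T.~Anderson \cite{anderson}, Mellor-Crummey and Scott \cite{mcs}, and Craig \cite{craig}. Golab \cite{golab} separates such locks into a generic algorithm and a queue-like object, and we make a similar separation. Some primitive beyond read, write and compare-and-swap is necessary, since with these alone even non-abortable mutual exclusion requires $\Omega(\log N)$ RMRs \cite{ahw,ghhw}.

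Scott and Scherer \cite{scottscherer} and Scott \cite{scott} introduced queue locks with timeouts. Jayanti \cite{jayanti03} gave the first abortable lock of bounded RMR complexity. Alon and Morrison \cite{am} went below $\log N$ in the CC model. They place processes in an array by ticket and record abandoned slots in a $W$-ary tree of bit masks, which a process climbs when it is the last to leave a subtree. Their algorithm is the closest to ours, and we reuse these ideas. Katzan and Morrison \cite{km} obtained the same bound in both models, together with recovery from crashes. Jayanti and Jayanti \cite{jj} achieve constant amortized cost with an abort protocol of $O(1)$ steps. Randomized abortable locks appear in \cite{pw,gw}.

Table~\ref{tab} compares the deterministic bounds. The earlier algorithms use less memory than ours, and those of \cite{jayanti03,km} also adapt to contention.

\begin{table}[t]
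\centering\small
\begin{tabular}{|c|c|c|c|c|c|}\hline
 & \multicolumn{2}{c|}{Worst-case RMRs of a passage that} & & & \\
Reference & enters the CS & aborts & Models & FCFS & Primitives\\ \hline\hline
\cite{golab} & $O(1)$ & not supported & CC, DSM & yes & F\&I or F\&S\\ \hline
\cite{jayanti03} & $O(\log N)$ & $O(\log N)$ & CC, DSM & yes & LL/SC\\ \hline
\cite{am} & $O(\log_W N)$ & $O(\log_W N)$ & CC & no & F\&A, CAS\\ \hline
\cite{km} & $O(\log_W N)$ & $O(\log_W N)$ & CC, DSM & no & F\&A, CAS\\ \hline
\cite{jj} & \multicolumn{2}{c|}{$O(1)$, amortized only} & CC, DSM & variant & F\&S\\ \hline\hline
Thm.~\ref{thm:main} & $O(1)$ & $O(\log\log N)$ & CC, DSM & yes & F\&I, CAS\\ \hline
Thm.~\ref{thm:faa} & $O(1)$ & $O(\log(2+\log_W N))$ & CC, DSM & yes & F\&A, CAS\\ \hline
\end{tabular}
\caption{Deterministic long-lived locks. F\&I, F\&S and F\&A stand for fetch-and-increment, fetch-and-store and fetch-and-add, and CAS for compare-and-swap.\label{tab}}
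\end{table}

For recoverable mutual exclusion with $W=\Theta(\log N)$, Chan, Giakkoupis and Woelfel \cite{cgw} prove a lower bound of $\Omega(\log N/\log\log N)$ RMRs for arbitrary single-word primitives. Our result shows that aborts are asymptotically cheaper to support than crashes.

We use several other known techniques. The square-root recursion is due to van Emde Boas \cite{veb}; concurrent structures of this kind, with other specifications and bounds, are studied in \cite{kulakowski,ko}. Refreshing a variable twice comes from \cite{adt,farray}, helping from \cite{herlihy}, and incremental rebuilding from \cite{overmars}. Our copy registers are a small variation on the single-writer atomic copy of Blelloch and Wei \cite{bw}. We recycle memory in the manner of hazard pointers \cite{michael}, and exchange spin variables much as Craig \cite{craig} exchanges queue nodes.

\section{Road Map}

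Section~\ref{sec:model} fixes the model. Section~\ref{sec:generic} specifies GapList and builds an abortable lock from it. Sections~\ref{sec:fi} and~\ref{sec:faa} implement GapList and derive the two main theorems; these implementations can be read directly after Section~\ref{sec:type}. Section~\ref{sec:conc} lists open questions.

\section{Model of Computation and Definitions}\label{sec:model}

\noindent\textbf{Steps and Histories}\\
There are $N\ge4$ asynchronous processes, numbered $0,\dots,N-1$. Shared memory consists of words of $W\ge c\log N$ bits, where $c$ is a sufficiently large constant. A \emph{step} applies a read, write, compare-and-swap (\op{CAS}) or fetch-and-increment (\FI) to one word. In Section~\ref{sec:faa} we also allow fetch-and-add. A \emph{history} is an arbitrary interleaving of the steps of the processes. Logarithms are in base two.

\medskip\noindent\textbf{Passages}\\
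A \emph{passage} lasts from the time a process leaves the NCS until it returns. It starts with a \emph{doorway} of boundedly many steps. The environment may send a passage an \emph{abort signal}, which the process can test locally. Only a signalled passage may skip the CS, in which case it \emph{aborts}. A history is \emph{fair} if no process stops taking steps outside the NCS and no process stays in the CS forever.

\medskip\noindent\textbf{Remote Memory References}\\
In the DSM model each word is local to one process, and an access by any other process is an RMR. In the CC model every step other than a read, including a failed \op{CAS}, is an RMR and invalidates all cached copies of the word. A read is an RMR unless the reader has a valid copy, and it leaves the reader with one.

\medskip\noindent\textbf{LL/SC Variables}\\
On an LL/SC variable $X$, the operation $\op{LL}(X)$ returns the value. The operation $\op{VL}(X)$ returns true if no successful \op{SC} on $X$ has followed the caller's last $\op{LL}(X)$. Under the same condition $\op{SC}(X,v)$ succeeds and stores $v$, and otherwise it fails. We read such a variable using \op{LL}.

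Our proofs use one external result, due to Jayanti and Petrovic \cite{jp}: for $W\ge c\log N$, a $W$-bit LL/SC variable has a linearizable \cite{hw} implementation from $O(N)$ words supporting read, write and \op{CAS}, in which every operation takes $O(1)$ steps. As usual, we regard an operation on a linearizable object as occurring at its linearization point.

\section{Generic Abortable Queue-Based Algorithm}\label{sec:generic}

\subsection{The GapList Type}\label{sec:type}

A GapList has \emph{slots} $1,\dots,m$. The operation $\op{remove}(x)$ may be invoked at most once for each slot $x$. The queries $\op{find}(x)$ and $\op{next}(x)$, for $0\le x\le m$, return an integer $y$ with $x<y\le m+1$. Both try to return the first slot after $x$ that has not been removed, in the following sense.

\begin{description}
\item[(G1)] If $\op{find}(x)$ or $\op{next}(x)$ returns $y$, then by that time $\op{remove}(z)$ has been invoked for every $z$ with $x<z<y$.
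\item[(G2)] If $\op{remove}(z)$ has returned for every $z$ with $x<z<y$ before $\op{find}(x)$ is invoked, then $\op{find}(x)$ returns at least $y$. The same holds for $\op{next}(x)$, provided that $\op{remove}(x)$ is not invoked before $\op{next}(x)$ returns.
\end{description}

We call an implementation \emph{efficient} if it meets three conditions. It occupies $O(m)$ words and can be reset by writing their initial values. The queries only read shared memory, and keep $O(\log m)$ bits of private state between steps. Finally, \op{next} takes $O(1)$ steps and \op{find} takes $O(\log\log m)$ steps. In this section we assume an efficient implementation in which \op{remove} takes at most $T$ steps.

\subsection{Two Auxiliary Mechanisms}

\noindent\textbf{Copy Registers}\\
A \emph{copy register} $D$ has a fixed source variable $X$ and a fixed function $f$. Besides \op{read} and \op{write}, it supports \op{fetch}, which atomically performs $D:=f(D,X)$ and returns the new value. Calls to \op{write} and \op{fetch} on one register must not overlap each other.

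Following \cite{bw}, we represent $D$ by an LL/SC variable $C$ that holds a value and a flag, initially false.
\begin{tabbing}
\quad\=\hspace{2cm}\=\kill
\>$\op{help}()$:\>$(v,b):=\op{LL}(C)$; \kw{if} $b$ \kw{then} $\op{SC}(C,(f(v,X.\op{read}()),\op{false}))$\\
\>$\op{read}()$:\>$\op{help}()$; $(v,b):=\op{LL}(C)$; \kw{return} $v$\\
\>$\op{write}(v)$:\>$\op{LL}(C)$; $\op{SC}(C,(v,\op{false}))$\\
\>$\op{fetch}()$:\>$(v,b):=\op{LL}(C)$; $\op{SC}(C,(v,\op{true}))$; \kw{return} $\op{read}()$
\end{tabbing}

\begin{lemma}
This implementation is linearizable and takes $O(1)$ steps per operation.
\end{lemma}
\begin{proof}
The \op{SC} in \op{help} can succeed only while the flag is raised. If \op{help} sees a raised flag, then the flag is lowered at some point before \op{help} returns. Hence the flag is lowered between calls to \op{write} and \op{fetch}, and the first \op{SC} of each such call succeeds.

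Linearize a \op{write} at its \op{SC}. Linearize a \op{fetch} at the read of $X$ in the call to \op{help} that lowers the flag. If the last \op{LL} of a \op{read} sees $(v,\op{false})$, linearize the \op{read} there. If it sees $(v,\op{true})$, then this raising of the flag occurred after the \op{read} began, and we linearize the \op{read} at the raising. In both cases the register has value $v$ at the chosen point.
\end{proof}

\noindent\textbf{The Manager}\\
The \emph{manager} is a deterministic sequential program with $O(\log N)$ bits of private state. Each of its \emph{instructions} either reads a shared variable or writes a \emph{manager variable}, which is an LL/SC variable that nothing else modifies. It keeps its arrays in manager variables.

No process is dedicated to the manager. Its state is stored in an LL/SC variable $Z$, and processes run it by calling the following procedure.
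\begin{tabbing}
\quad\=\hspace{2.3cm}\=\kill
\>$\op{advance}()$:\>$z:=\op{LL}(Z)$\\
\>\>\kw{if} the instruction of $z$ reads $X$ \kw{then} read $X$\\
\>\>\kw{if} it writes $v$ to $X$, \kw{and} $\op{LL}(X)\ne v$, \kw{and} $\op{VL}(Z)$ \kw{then} $\op{SC}(X,v)$\\
\>\>$\op{SC}(Z,$ the state that follows $z$, given the value read if any$)$
\end{tabbing}
Conjunctions are evaluated from left to right, here and below.

\begin{lemma}\label{lem:manager}
The manager's instructions take effect atomically and in program order, each during some call to \op{advance}. Any $k+1$ consecutive calls by one process span at least $k$ consecutive instructions.
\end{lemma}
\begin{proof}
The successful \op{SC}s on $Z$ divide the history into periods, one per instruction. Assign each call to the period of its $\op{LL}(Z)$. The call that ends a period runs entirely within it, so a read instruction takes effect when that call reads.

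Consider a period whose instruction writes $v$ to $X$. Assume inductively that no call from an earlier period modifies a manager variable after its own period. Because of the \op{VL}, every call from this period that attempts $\op{SC}(X,v)$ performed $\op{LL}(X)$ within the period. If $X=v$ when the period starts, there is no such attempt, and we place the write at the $\op{LL}(X)$ of the call that ends the period.

Otherwise, the call that ends the period either sees $v$ or attempts the \op{SC}. In both cases some $\op{SC}(X,v)$ succeeds before the period ends, and we place the write at the first one. Every other attempt from this period has its $\op{LL}(X)$ before that point, and so fails whenever it occurs. This completes the induction.

Finally, some \op{SC} on $Z$ succeeds during every call, so $k+1$ calls span $k$ whole periods.
\end{proof}

\subsection{Generic Abortable Mutual Exclusion Algorithm}

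The algorithm proceeds in \emph{rounds}. Each round has a block of memory, called a \emph{frame}, with two GapLists. An arriving process draws a ticket, which is a slot in the \emph{young} list. The manager transfers those still waiting from earlier rounds, in order, to the \emph{old} list. It also chooses who enters the CS. A departing process atomically copies its current location, and removes that slot unless it has already been chosen.

A process may stall just before or after drawing its ticket, and then the manager cannot tell whose ticket it is. For this reason the manager transfers tickets, whether or not their holders are known. It also counts how many tickets a finished round will eventually issue, so that it can transfer tickets that have not yet been drawn.

\medskip\noindent\textbf{Variables}\\
Let $M=\Theta(N^2\log\log N)$, with the constant fixed after Lemma~\ref{lem:work}, and let $m=2M$. There are $8N+8$ frames. A frame $F$ consists of:
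\begin{itemize}
\item GapLists $F.\vr{Old}$ and $F.\vr{Young}$ with $m$ slots each;
\item a counter $F.\vr{Ctr}$ and registers $F.\vr{Num}[0..N-1]$, initially $0$;
\item for each pair $h=(F,t)$ with $1\le t\le m$: a register $\vr{Who}[h]$, initially $0$; a manager variable $\vr{Loc}[h]$, initially $(F.\vr{Young},t)$; and a copy register $\vr{Left}[h]$, initially $\bot$, whose \op{fetch} copies $\vr{Loc}[h]$;
\item a manager variable $F.\vr{Victim}$, naming the frame that the users of $F$ will reset.
\end{itemize}
We partition the $O(M)$ variables of a frame, other than its manager variables, into $M$ \emph{shares} of constant size.

The manager colours half of the frames white and half black. The manager variable \vr{Cur} names the current frame, initially a black frame whose victim is a white frame. The manager variable \vr{Owner} is initially $\bot$. Each process $p$ has:
\begin{itemize}
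\item a copy register $\vr{Bind}[p]$, initially $(\bot,0)$, whose \op{fetch} replaces $(F,j)$ by $(F,j+1)$ if $\vr{Cur}=F$, and by $(\vr{Cur},1)$ otherwise;
\item a register $\vr{Item}[p]$, initially $\bot$, and an LL/SC variable $\vr{Sig}[p]$, initially \op{idle};
\item Boolean registers $\vr{Spin}[p][0..N]$, local to $p$ in the DSM model;
\item private variables $i$ and $\vr{spare}[0..N-1]$, kept between passages, which together hold a permutation of $0,\dots,N$.
\end{itemize}
Figure~\ref{fig:lock} gives the code of the processes.

\begin{figure}[t]
\begin{tabbing}
\hspace{0.8cm}\=\hspace{0.6cm}\=\hspace{0.6cm}\=\kill
Passage of process $p$ (the doorway is lines 1--3):\\
1\>$(F,j):=\vr{Bind}[p].\op{fetch}()$\\
2\>$F.\vr{Num}[p]:=j$\\
3\>$t:=F.\vr{Ctr}.\FI()+1$; \ $h:=(F,t)$\\
4\>$\vr{Item}[p]:=h$; \ $\vr{Who}[h]:=p$\\
5\>\kw{if} $t\le M$ \kw{then} write initial values to share $t$ of the frame $F.\vr{Victim}$\\
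6\>$\vr{Spin}[p][i]:=\op{false}$; \ $\op{LL}(\vr{Sig}[p])$; \ $\op{SC}(\vr{Sig}[p],(\op{wait},h,i))$\\
7\>$\op{drive}()$\\
8\>\kw{wait until} $\vr{Spin}[p][i]$ is true or the abort signal is present\\
9\>\kw{if} $\vr{Spin}[p][i]$ \kw{then} execute the CS\\
10\>\kw{if} $\op{LL}(\vr{Sig}[p])=(\op{wait},h,i)$ \kw{then} $\op{SC}(\vr{Sig}[p],\op{idle})$\\
11\>\kw{if} $\vr{Sig}[p]=(\op{claimed},q)$ for some $q$ \kw{then} exchange $i$ and $\vr{spare}[q]$\\
12\>$d:=\vr{Left}[h].\op{fetch}()$\\
13\>\kw{if} $d$ is a pair $(L,x)$ \kw{then} $L.\op{remove}(x)$\\
14\>$\op{drive}()$\\[6pt]
Procedure $\op{drive}()$ for process $p$:\\
15\>call $\op{advance}()$ $2c_0+1$ times\\
16\>$g:=\vr{Owner}$; \ \kw{if} $g=\bot$ \kw{then return}\\
17\>$q:=\vr{Who}[g]$\\
18\>\kw{if} $\op{LL}(\vr{Sig}[q])=(\op{wait},g,k)$ for some $k$, \kw{and} $\vr{Owner}=g$,\\
\>\>\>\kw{and} $\op{SC}(\vr{Sig}[q],(\op{claimed},p))$ succeeds \kw{then}\\
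19\>\>$\vr{Spin}[q][k]:=\op{true}$
\end{tabbing}
\caption{Algorithm AQME (Abortable Queue-based Mutual Exclusion).\label{fig:lock}}
\end{figure}

\medskip\noindent\textbf{The Manager's Program}\\
Round $1$ begins with the history, and each write to \vr{Cur} begins a new round. Let $F_r$ be the frame of round $r$, with old list $O_r$ and young list $Y_r$. In round $r$ the \emph{active lists} are, in order,
\[ O_r,\quad O_{r-1},\quad Y_{r-1},\quad Y_r. \]
The middle two are absent in round $1$, and are deactivated partway through every later round.

Slot $t$ of $Y_r$ \emph{contains} the pair $(F_r,t)$, and the \emph{size} of $Y_r$ is the value of $F_r.\vr{Ctr}$. The manager itself records the size and contents of each old list, which starts empty. It also keeps a \emph{cursor} $\vr{pos}(L)$ for each active list $L$, which starts at $0$. It uses two procedures.

\begin{tabbing}
\quad\=\hspace{0.6cm}\=\hspace{0.6cm}\=\hspace{0.6cm}\=\kill
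\>$\op{take}(L,y,d)$:\\
\>\>let $h$ be contained in slot $y$ of $L$; \ $\vr{Loc}[h]:=d$\\
\>\>\kw{if} $\vr{Left}[h].\op{read}()\in\{\bot,d\}$ \kw{then} $\vr{pos}(L):=y$ and succeed\\
\>\>\kw{else} restore the initial value of $\vr{Loc}[h]$ and fail\\[5pt]
\>$\op{poll}()$:\\
\>\>\kw{if} $\vr{Owner}\ne\bot$ \kw{then}\\
\>\>\>\kw{if} $\vr{Left}[\vr{Owner}].\op{read}()=\bot$ \kw{then return}\\
\>\>\>restore the initial value of $\vr{Loc}[\vr{Owner}]$; \ $\vr{Owner}:=\bot$\\
\>\>read the sizes of the active lists, from last to first\\
\>\>\kw{for} each active list $L$, from first to last:\\
\>\>\>$y:=L.\op{next}(\vr{pos}(L))$\\
\>\>\>\kw{if} $y$ is at most the size read for $L$ \kw{then}\\
\>\>\>\>\kw{if} $\op{take}(L,y,\op{CS})$ succeeds \kw{then} $\vr{Owner}:=$ the contents of slot $y$ of $L$\\
\>\>\>\>\kw{return}
\end{tabbing}

The \emph{upkeep} of round $r$ has four stages. Round $1$ starts at U3.

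\begin{description}
\item[U1 (count).] For each $p$, read $(F,j)$ from $\vr{Bind}[p]$. The contribution of $p$ is $j$ if $F=F_{r-1}$, and is read from $F_{r-1}.\vr{Num}[p]$ otherwise. Sum the contributions.

\item[U2 (transfer).] Run the following loop for $L=O_{r-1}$, with $e$ its size, and then for $L=Y_{r-1}$, with $e$ the sum from U1. Start each time with $x=0$.
\begin{enumerate}
\item[(i)] Set $x:=\max(x,\vr{pos}(L))$ and $y:=L.\op{find}(x)$. Leave the loop if $y>e$.
\item[(ii)] If $y>\vr{pos}(L)$, call $\op{take}(L,y,(O_r,s+1))$, where $s$ is the size of $O_r$. On success, append the contents of slot $y$ to $O_r$. We call this a \emph{move}.
\item[(iii)] Set $x:=y$ and repeat.
\end{enumerate}
Then deactivate $O_{r-1}$ and $Y_{r-1}$.

\item[U3 (wait).] Read $F_r.\vr{Ctr}$ until it is at least $M$.

\item[U4 (recycle).] Compute a set $P$ consisting of the following frames, where they are defined:
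\begin{itemize}
\item $F_r$, $F_r.\vr{Victim}$, the frame of \vr{Owner}, and the frames of all pairs contained in $O_r$;
\item for each $p$: the frame $F$ named in $\vr{Bind}[p]$, the frame $F.\vr{Victim}$, and the frame of the list named in $\vr{Left}[\vr{Item}[p]]$.
\end{itemize}
Choose a white frame $F_{r+1}\notin P$ and a black frame $V\notin P$, and exchange their colours. Restore the initial value of $\vr{Loc}[h]$ for every pair $h$ of $V$ that was moved since $V$ last became current; the manager keeps a log of these for each frame. Set $F_{r+1}.\vr{Victim}:=V$. Finally, set $\vr{Cur}:=F_{r+1}$ and activate its two lists.
\end{description}

The upkeep is cut into \emph{actions} of $O(1)$ instructions each, so a call to \op{find} may extend over several actions. Part (ii) of U2 is a single action, as is each read in U3 and the last sentence of U4. The manager loops forever, and each iteration consists of one \op{poll} followed by one action. The constant $c_0$ in line~15 bounds the number of instructions in an iteration. By Lemma~\ref{lem:manager}, \emph{every call to \op{drive} spans a complete iteration}.

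\subsubsection{Correctness Properties}

\noindent\emph{Mutual Exclusion:} no two processes are in the CS together.

\smallskip\noindent\emph{FCFS:} if passage $a$ completes its doorway before passage $b$ begins, then $b$ does not enter the CS until $a$ has left or skipped the CS.

\smallskip\noindent\emph{Lockout Freedom:} in a fair history, every passage that is not signalled enters the CS.

\smallskip\noindent\emph{Bounded Exit:} a process that leaves the CS reaches the NCS in boundedly many of its own steps.

\smallskip\noindent\emph{Bounded Abort:} a process signalled in the entry protocol reaches the CS or the NCS in boundedly many of its own steps.

\subsubsection{Proof of Correctness}

A passage \emph{belongs to} the round in which its \op{fetch} at line~1 occurs. Let $n_r$ be the number of passages that belong to round $r$ so far. The \emph{items} of round $r$ are $(r,1),\dots,(r,n_r)$, and item $(r,t)$ is represented by the pair $(F_r,t)$. Items are ordered lexicographically. An item is \emph{issued} when a passage draws it at line~3. It \emph{departs} when that passage performs the \op{fetch} at line~12, and is \emph{finished} when the passage ends. It is \emph{granted} when it is written to \vr{Owner}.

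Round $r$ is \emph{alive} from its beginning until $F_r$ is next chosen as $V$ in U4. Its frame is black throughout this time, so a frame serves at most one live round. A history is \emph{proper} if the following hold throughout.

\begin{description}
\item[(P1)] $n_r\le m$ for every $r$.
\item[(P2)] These rounds are alive: (a) the round of each process's latest \op{fetch} at line~1; (b) the round of any list fetched at line~12, until the process completes line~13; (c) the rounds of the active lists, of the items they contain, and of \vr{Owner}.
\item[(P3)] When round $r$ begins, every variable of $F_r$ except \vr{Victim} has its initial value. No execution of line~5 operates on $F_r$ while $r$ is alive.
\end{description}

In a proper history each round behaves as if it had a fresh frame, and names of frames identify live rounds unambiguously. Calls to \op{write} and \op{fetch} on a copy register do not overlap. Apart from resets and the preparation of a frame in U4, a frame with no live round is accessed only by reads: at line~17, in computing $P$, and in calls to \op{advance} whose result is discarded. We will not rely on the values of such reads. We first study proper histories, and then show that all histories are proper.

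The \emph{location} of item $(r,t)$ is initially $(Y_r,t)$. It becomes $d$ whenever \op{take} writes its argument $d$ to the item's \vr{Loc} before the item departs. An item is \emph{waiting} if it has not departed and its location is not \op{CS}.

\begin{lemma}\label{lem:take}
In a proper history, a \op{take} succeeds if and only if its item has not departed when $d$ is written. Line~12 returns the item's location, which never changes afterwards. Consequently a slot is removed at most once, only by the passage of the item located there, and never if it is successfully taken. In particular, a cursor never points to a slot that is removed.
\end{lemma}
\begin{proof}
Use induction on the calls to \op{take}. While an item's round is alive, the manager restores its \vr{Loc} only after seeing it depart. So \vr{Loc} holds the location until departure, and line~12 copies that location.

A call $\op{take}(L,y,d)$ always has $y>\vr{pos}(L)$. Hence this slot has not been successfully taken, and its item $h$ is located at $(L,y)\ne d$. If $h$ departs before $d$ is written, then $\vr{Left}[h]=(L,y)$ and the call fails. Otherwise the call reads $\bot$ or $d$, and succeeds.
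\end{proof}

In the analysis, we let a successful \op{take} update the cursor, and in a move also the list $O_r$, at the instant it writes $d$. Likewise, new lists become active at the write to \vr{Cur}.

\begin{lemma}\label{lem:work}
In a proper history, U1 of round $r$ computes the final value of $n_{r-1}$. Stage U2 makes at most $N$ moves and at most $N+2$ calls to \op{find}.
\end{lemma}
\begin{proof}
No passage joins round $r-1$ after round $r$ begins. If $\vr{Bind}[p]$ names $F_{r-1}$, its second component counts the passages of $p$ in round $r-1$. Otherwise, either $p$ has no such passage and $F_{r-1}.\vr{Num}[p]=0$, or the last one has ended after storing the count at line~2. This proves the first claim.

Let $U$ be the set of items of rounds before $r$ that are unfinished when round $r$ begins. These rounds have as many items as passages, and at most $N$ passages are in progress, so $|U|\le N$. An item is moved at most once in a round, and only if it has not departed. Thus every move in round $r$ uses a different member of $U$.

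Suppose $\op{find}(x)$ returns $y\le e$. By (G2), there is a slot $z$ with $x<z\le y$ whose removal was not complete when \op{find} was invoked. By the choice of $x$ in (i), this slot had not been successfully taken when round $r$ began. If its item had been finished at that time, the removal of $z$ would have been complete, by Lemma~\ref{lem:take}. So the item is in $U$. The intervals $(x,y]$ for one list are disjoint, and the two lists contain different items. There are therefore at most $N$ such calls, plus one last call for each list.
\end{proof}

It follows that $|P|\le4N+3$, so U4 can always choose $F_{r+1}$ and $V$. The log of a frame has at most $N$ entries, since all moves out of its young list occur in a single round. Thus U1, U2 and U4 together take at most $A=O(N\log\log m)$ actions. We fix the constant in $M=\Theta(N^2\log\log N)$ so that
\begin{equation}\label{eq:M}
M\ge N(A+2).
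\end{equation}

Order the slots of the active lists first by list and then by number.

\begin{invariant}\label{inv}
\emph{(a)} Every waiting item is located in an active list, beyond that list's cursor. \emph{(b)} If $h$ is waiting and $g$ is located in an earlier slot of the active lists, then $g<h$.
\end{invariant}

\begin{lemma}
Invariant~\ref{inv} holds throughout every proper history.
\end{lemma}
\begin{proof}
We show by induction that the invariant holds, and also that during the loop of U2 no waiting item is located in a slot of $L$ numbered at most $x$. The assignment to $x$ in (i) preserves this by part (a). For the assignment in (iii), the items strictly between $x$ and $y$ have departed, by (G1). Slot $y$ either lies at or before the cursor, or a \op{take} on it has just failed, in which case its item has departed. It remains to check the events that affect the invariant itself.

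\smallskip\noindent\textbf{Case A:} a passage joins the current round $r$. The new item is the largest and occupies the last used slot of $Y_r$. It is beyond the cursor, which during round $r$ is at most $F_r.\vr{Ctr}$.

\smallskip\noindent\textbf{Case B:} \op{poll} successfully takes slot $y$. The item in that slot stops waiting. By (G1), the items in the other slots passed by the cursor have departed.

\smallskip\noindent\textbf{Case C:} U2 moves an item $g$ from slot $y$ of $L$. By the claim about $x$ and (G1), no waiting item precedes $g$ in $L$. If $L=Y_{r-1}$, the completed loop for $O_{r-1}$ has left no waiting item in that list either. So $g$ is the first waiting item outside $O_r$. Moving it to the end of $O_r$ gives no waiting item a new predecessor, and the cursor passes no other waiting item.

\smallskip\noindent\textbf{Case D:} the active lists change. A loop of U2 ends with $y>e$, and by Lemma~\ref{lem:work} its list contains no item beyond slot $e$. So a deactivated list is the location of no waiting item. Newly activated lists contain no items.
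\end{proof}

\begin{theorem}
Every history of Algorithm AQME is proper.
\end{theorem}
\begin{proof}
We show that no condition can be the first to fail.

\smallskip\noindent\textbf{(P1).} Let $\tau$ be the time of the latest read in U3 of round $r$ that returned less than $M$, or the beginning of the round if there is none. Fewer than $M$ items of round $r$ were issued by $\tau$. At most $A+1$ complete actions of round $r$ follow $\tau$ in the history so far.

Consider the passages of one process that belong to round $r$ and had no ticket at time $\tau$. Each but the last completes a \op{drive} after $\tau$ and within round $r$, and these calls span distinct actions. There are thus at most $A+2$ such passages. By \eqref{eq:M}, $n_r\le M+N(A+2)\le m$.

\smallskip\noindent\textbf{(P2).} A round is alive when it first becomes subject to one of the requirements. Indeed, line~1 joins the current round. A list fetched at line~12 is active, by Invariant~\ref{inv}(a). An item that is moved or granted comes from an active list, and newly activated lists belong to a new round.

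Now consider the choice of $V$ in U4 of round $r$. We check that every round $s$ required at that moment has $F_s\in P$. This is clear for $s=r$, so let $s<r$.
\begin{itemize}
\item In case (a), the \op{fetch} preceded round $r$. So $\vr{Bind}[p]$ has named $F_s$ throughout U4.
\item In case (b), the lists of round $s$ were deactivated before U4 began, so the \op{fetch} at line~12 preceded U4. Since then $\vr{Item}[p]$ has been unchanged, and $\vr{Left}[\vr{Item}[p]]$ has named a list of $F_s$.
\item In case (c), only $O_r$ and $Y_r$ are active, and the frames of their items are in $P$. The present value of \vr{Owner} was either read while computing $P$ or has since been taken from one of these lists.
\end{itemize}

\noindent\textbf{(P3).} Let U4 of round $r$ choose the white frame $F$. If $F$ has never been a victim, it has never been used. Otherwise, let $j$ be the last round with $F_j.\vr{Victim}=F$. Then $j<r$, because $F_r.\vr{Victim}\in P$. Stage U3 of round $j$ ensured that its first $M$ items were issued.

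Suppose one of those $M$ passages, by process $p$, is still in progress when $F$ is chosen. Then $\vr{Bind}[p]$ has named $F_j$ throughout U4, and $F_j.\vr{Victim}$ is unchanged because round $j$ is alive. This puts $F$ in $P$, a contradiction. Hence all shares of $F$ have been reset and no reset is pending. By (P2), nothing else has modified these shares since $F$ was chosen as a victim. No further reset occurs until it is chosen as a victim again.

It remains to consider the variables \vr{Loc} of $F$. Those of moved items were restored in U4. Those of granted items were restored by \op{poll}, since \vr{Owner} was not an item of $F$ when $F$ became a victim. Any other change was made and undone by a failed \op{take}.
\end{proof}

We turn to the spin variables. Call a successful \op{SC} at line~18 a \emph{claim}.

\begin{lemma}\label{lem:spin}
From the time $p$ clears $\vr{Spin}[p][i]$ at line~6 until it reaches line~10, this variable is written at most once. If it is written, then \vr{Owner} was equal to the item of $p$ at an earlier time in this interval.
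\end{lemma}
\begin{proof}
A claim on $\vr{Sig}[p]$ can occur only while it holds a \op{wait} value, and it never does so after line~10. Hence the \op{SC} at line~6 succeeds. Each passage is claimed at most once, and line~11 detects the claim.

Suppose $q$ has claimed $\vr{Sig}[p]$ and has yet to write $\vr{Spin}[p][k]$. We assert that either $k=\vr{spare}[q]$, or else $k=i$ and $p$ has not executed line~11 in the claimed passage. The second alternative holds at the claim, and line~11 turns it into the first. The entry $\vr{spare}[q]$ changes again only after a new claim by $q$, and by then the earlier write is done.

So no write to $\vr{Spin}[p][i]$ is pending at line~6, and a write in the stated interval comes from the claim of this passage. The claimant read $\vr{Owner}=g$ between its \op{LL} and its \op{SC}, when $g$ was the pair of $p$. By (P2), the two equal pairs represent the same item.
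\end{proof}

\begin{corollary}
Algorithm AQME satisfies Mutual Exclusion.
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:spin}, a passage enters the CS only after its item is granted. The item remains in \vr{Owner} until it departs at line~12. Different passages have different items.
\end{proof}

\begin{theorem}\label{thm:fcfs}
If passage $a$ completes its doorway before passage $b$ begins, then the item of $b$ is not granted until the item of $a$ has departed. Hence Algorithm AQME satisfies FCFS.
\end{theorem}
\begin{proof}
Let $g$ and $h$ be the items of $a$ and $b$, so that $g<h$. Suppose a \op{poll} grants $h$ while $g$ has not departed. All previously granted items have departed, so both $g$ and $h$ are waiting just before $h$ is taken. By Invariant~\ref{inv}, $g$ is located in a slot $z$ of an active list $L$, beyond the cursor and before the slot of $h$.

The size read for $L$ is at least $z$. This is clear if $L$ is an old list. If $L$ is young, then so is the list of $h$, whose size was read no later than that of $L$. That read showed that $h$ had been issued, and $g$ was issued before $h$.

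By (G1), $L.\op{next}(\vr{pos}(L))$ returns at most $z$. Therefore the \op{poll} stops at or before the slot of $g$, and does not take $h$.
\end{proof}

\begin{theorem}
Algorithm AQME satisfies Lockout Freedom.
\end{theorem}
\begin{proof}
In a fair history every item is eventually issued, and every passage either ends or stays at line~8 forever. Call an item \emph{stuck} in the latter case. We show that no item is stuck.

First, a stuck item $h$, say of process $p$, is never granted. Otherwise it stays in \vr{Owner} forever. The write to \vr{Owner} occurs during some execution of line~15, and line~6 of $p$ is followed by a \op{drive}. So some process starts line~16 after both events. It reads $h$ and then $p$, and either claims the passage of $p$ or is preceded by another claimant. The claimant sets the variable on which $p$ spins, a contradiction.

Now let $h$ be the smallest stuck item. It never departs, so by Theorem~\ref{thm:fcfs} only finitely many items are ever granted. Let $X$ be the finite set of items that are smaller than $h$ or are ever granted. None of them is stuck. Consider the completions of line~13 by their passages, and the completion of line~6 by the passage of $h$. The last of these events is followed by a \op{drive}, and hence by a complete \op{poll}.

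In that \op{poll}, the item in \vr{Owner}, if any, has departed. The item $h$ is waiting, so it is located in some slot $z$ beyond the cursor of an active list $L$. Consider any earlier slot that contains an item and lies beyond the cursor of its list. That item is located there, and is in $X$ by Invariant~\ref{inv}(b). So the removal of that slot is complete.

By Lemma~\ref{lem:take}, (G2) applies to \op{next} at every cursor. For each list before $L$, it shows that \op{next} returns more than the size. For $L$, properties (G1) and (G2) show that \op{next} returns $z$. The size of $L$ is at least $z$, since $h$ has been issued. The \op{poll} therefore grants $h$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:generic}
Algorithm AQME satisfies Bounded Exit with $O(1)$ steps and Bounded Abort with $O(1+T)$ steps. In both the CC and DSM models, a passage incurs $O(1)$ RMRs outside of \op{remove}. It calls \op{remove} at most once, and only if it aborts. The algorithm uses $O(N^4\log\log N)$ words.
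\end{theorem}
\begin{proof}
Apart from the CS, the wait at line~8 and the call at line~13, a passage takes $O(1)$ steps. Line~8 is local in the DSM model, and by Lemma~\ref{lem:spin} costs at most two RMRs in the CC model. A passage that enters the CS has location \op{CS}, so it makes no call at line~13.

There are $O(NM)$ variables, and each needs $O(N)$ words. The manager's private state consists of a constant number of indices and the state of one query, so it fits in $Z$.
\end{proof}

\section{Wait-free Implementation of GapList Using Fetch-and-Increment}\label{sec:fi}

Let $B\ge2$ be a power of two. In this section $B=2$. A \emph{node} of size $n=2^k$ has positions $0,\dots,n-1$. If $n\le B$, it is a \emph{leaf} and has one bit per position. Otherwise let $u=2^{\lceil k/2\rceil}$ and $v=2^{\lfloor k/2\rfloor}$, and call the positions $av,\dots,av+v-1$ \emph{cluster} $a$. The node then has:
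\begin{itemize}
\item a child \vr{Top} of size $u$, and children $\vr{Sub}[0..u-1]$ of size $v$;
\item counters $\vr{Cnt}[0..u-1]$;
\item words \vr{Pre} and \vr{Suf}, which estimate the lengths of its marked prefix and suffix.
\end{itemize}
All bits and words are initially zero. A GapList consists of a node \vr{Root}, whose size is the least power of two that is at least $m+2$, and words $\vr{Next}[x]$ for $0\le x\le m$, initially $x+1$.

Figure~\ref{fig:gap} gives the code. To mark a position, a process increments the counter of its cluster. The last process to do so marks the cluster in \vr{Top}. Every other process marks its own position in \vr{Sub}. On the way back, each process refreshes \vr{Pre} and \vr{Suf}, which lets a query finish in constant time once it has found the right cluster.

\begin{figure}[t]
\begin{tabbing}
\hspace{0.6cm}\=\hspace{0.6cm}\=\hspace{1.4cm}\=\kill
$\op{raise}(R,\varphi)$, where $\varphi$ is an expression that is evaluated anew each time:\\
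\>\kw{repeat twice}: \ $s:=R$; \ $t:=\varphi$; \ \kw{if} $t>s$ \kw{then} $\op{CAS}(R,s,t)$\\[6pt]
For a non-leaf node $S$, writing $x=av+b$ with $0\le b<v$:\\[3pt]
$\op{pre}(S)$:\>\>\>\kw{return} $S.\vr{Pre}$\\[3pt]
$\op{enter}(S,a)$:\>\>\>\kw{if} $a=u$ \kw{then return} $n$ \kw{else return} $av+\op{pre}(\vr{Sub}[a])$\\[3pt]
$\op{mark}(S,x)$:\\
\>\kw{if} $\vr{Cnt}[a].\FI()=v-1$ \kw{then} $\op{mark}(\vr{Top},a)$ \kw{else} $\op{mark}(\vr{Sub}[a],b)$\\
\>$\op{raise}(S.\vr{Pre},\ \op{enter}(S,\op{pre}(\vr{Top})))$\\
\>apply the mirror image of the previous line to $S.\vr{Suf}$\\[3pt]
$\op{right}(S,x)$:\\
\>\kw{if} $x=n$ \kw{then return} $n$\\
\>\kw{if} $\vr{Cnt}[a]=v$ \kw{or} $b+\op{suf}(\vr{Sub}[a])\ge v$ \kw{then return} $\op{enter}(S,\op{right}(\vr{Top},a+1))$\\
\>\kw{else return} $av+\op{right}(\vr{Sub}[a],b)$\\[6pt]
GapList operations:\\[3pt]
$\op{remove}(x)$:\\
\>$\op{mark}(\vr{Root},x)$; \ $\ell:=\op{left}(\vr{Root},x)$; \ $\op{raise}(\vr{Next}[\ell],\ \op{right}(\vr{Root},\ell+1))$\\[3pt]
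$\op{find}(x)$:\>\>\>\kw{return} $\op{right}(\vr{Root},x+1)$\\[3pt]
$\op{next}(x)$:\>\>\>\kw{return} $\vr{Next}[x]$
\end{tabbing}
\caption{Implementation GLFI.\label{fig:gap}}
\end{figure}

On a leaf $S$, the procedure $\op{mark}(S,x)$ sets bit $x$. The procedure $\op{right}(S,x)$ returns the first position from $x$ on whose bit it reads as zero, or $n$ if there is none, and $\op{pre}(S)=\op{right}(S,0)$.

The procedures \op{suf} and \op{left} are the mirror images of \op{pre} and \op{right}, obtained by reversing the order of positions in every node and exchanging \vr{Pre} with \vr{Suf}. Thus \op{suf} returns the length of a suffix, and $\op{left}(S,x)$ returns a position $y$ with $-1\le y\le x$.

\subsection{Proof of Correctness}

Each word $R$ that is passed to \op{raise} is always passed with the same expression $\varphi$, and is not modified in any other way.

\begin{lemma}\label{lem:raise}
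The value of $R$ never decreases, and is always its initial value or the result of an earlier evaluation of $\varphi$. Suppose every evaluation of $\varphi$ that begins after time $\tau$ returns at least $y$. Then $R\ge y$ at the end of any call to $\op{raise}(R,\varphi)$ that begins after $\tau$.
\end{lemma}
\begin{proof}
The first claim is immediate. For the second, if an iteration finds $t\le s$ or performs a successful \op{CAS}, then $R\ge t\ge y$. Otherwise both \op{CAS}s fail. The call then read values $s_1<s_2$, and another process performed a successful $\op{CAS}(R,s_2,t')$ before the call ended. That process read $s_2$ after our read of $s_1$, and evaluated $\varphi$ later still. So $R\ge t'\ge y$.
\end{proof}

Position $x$ of $S$ is \emph{started} once $\op{mark}(S,x)$ is invoked, and \emph{done} once it returns. If $S$ is not a leaf, $x$ is \emph{passed down} once the recursive call inside $\op{mark}(S,x)$ returns. By induction from the root, each position of each node is marked at most once. The use of the counters then gives three facts.

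\begin{description}
\item[(F1)] If $a$ is started in \vr{Top}, then $\vr{Cnt}[a]=v$. If $\vr{Cnt}[a]=v$, then all of cluster $a$ is started in $S$. If $b$ is started in $\vr{Sub}[a]$, then $av+b$ is started in $S$.
\item[(F2)] If all of cluster $a$ is passed down, then $a$ is done in \vr{Top}.
\item[(F3)] If $av+b$ is passed down, then $b$ is done in $\vr{Sub}[a]$ or $a$ is done in \vr{Top}.
\end{description}

The next two lemmas also hold in mirror image. Each is proved together with its mirror image, by induction on the size of $S$. Both are immediate for leaves.

\begin{lemma}\label{lem:safe}
If $\op{pre}(S)$ returns $y$, then all of $[0,y)$ is started in $S$. If $\op{right}(S,x)$ returns $y$, then $x\le y\le n$ and all of $[x,y)$ is started in $S$.
\end{lemma}
\begin{proof}
Suppose $[a_0,a')$ is started in \vr{Top} and $\op{enter}(S,a')$ returns $y$. By (F1) and the induction hypothesis for $\vr{Sub}[a']$, all of $[a_0v,y)$ is started in $S$. Taking $a_0=0$, and using the induction hypothesis for \vr{Top} and Lemma~\ref{lem:raise}, proves the claim about \op{pre}.

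If \op{right} recurses into \vr{Top}, its test shows that $[x,(a+1)v)$ is started, by (F1) and the induction hypothesis for \op{suf}. The observation above with $a_0=a+1$ covers the remaining positions. If \op{right} recurses into $\vr{Sub}[a]$, apply the induction hypothesis and (F1).
\end{proof}

\begin{lemma}\label{lem:progress}
\emph{(a)} If all of $[0,y)$ is done in $S$ before $\op{pre}(S)$ is invoked, then it returns at least $y$. \emph{(b)} If all of $[x,y)$ is done in $S$ before $\op{right}(S,x)$ is invoked, then it returns at least $y$.
\end{lemma}
\begin{proof}
Write $y=\alpha v+\beta$ with $0\le\beta<v$. We first prove the following claim.
\begin{quote}
Let $a_0\le\alpha$, and let all of $[a_0v,y)$ be passed down by time $\tau$. Let $a'$ be returned by a call to $\op{right}(\vr{Top},a_0)$, or to $\op{pre}(\vr{Top})$ if $a_0=0$, that begins after $\tau$. Then a subsequent $\op{enter}(S,a')$ returns at least $y$.
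\end{quote}
By (F2), all of $[a_0,\alpha)$ is done in \vr{Top} at time $\tau$. So $a'\ge\alpha$ by induction. If $a'>\alpha$ or $\beta=0$, the result is at least $a'v\ge y$. Otherwise $a'=\alpha<u$. Then $\alpha$ was not done in \vr{Top} at time $\tau$, since induction would give $a'>\alpha$. By (F3), all of $[0,\beta)$ was done in $\vr{Sub}[\alpha]$ at time $\tau$. By induction $\op{pre}(\vr{Sub}[\alpha])$ returns at least $\beta$, which proves the claim.

For (a), assume $y>0$, and let $\tau$ be the time at which the last position of $[0,y)$ is passed down. The process marking that position next calls \op{raise} on $S.\vr{Pre}$. By the claim and Lemma~\ref{lem:raise}, $S.\vr{Pre}\ge y$ by the time the position is done.

For (b), assume $y>x=av+b$.

\smallskip\noindent\textbf{Case A:} the call recurses into \vr{Top}. It returns at least $(a+1)v$. If $y>(a+1)v$, the claim applies with $a_0=a+1$.

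\smallskip\noindent\textbf{Case B:} the call recurses into $\vr{Sub}[a]$. It read $\vr{Cnt}[a]<v$. By (F1) and (F3), all of $[b,\min(v,y-av))$ was done in $\vr{Sub}[a]$ before the call began. If $y-av\ge v$, then by induction $\op{suf}(\vr{Sub}[a])$ returned at least $v-b$, contrary to the case. So $y-av<v$, and by induction $\op{right}(\vr{Sub}[a],b)$ returns at least $y-av$.
\end{proof}

\begin{theorem}\label{thm:glfi}
Implementation GLFI satisfies (G1) and (G2).
\end{theorem}
\begin{proof}
Positions $0$ and $m+1$ of \vr{Root} are never started. By Lemma~\ref{lem:safe}, the index $\ell$ in \op{remove} and the results of all queries are therefore in range. Property (G1) follows from Lemmas~\ref{lem:raise} and~\ref{lem:safe}. Property (G2) for \op{find} is Lemma~\ref{lem:progress}(b).

For \op{next}, assume the hypotheses of (G2) with $y>x+1$. Among the positions strictly between $x$ and $y$, let $z$ be the last to be done in \vr{Root}, say at time $\tau$. The call $\op{left}(\vr{Root},z)$ in $\op{remove}(z)$ begins after $\tau$, so it returns at most $x$ by Lemma~\ref{lem:progress}. It returns at least $x$ by Lemma~\ref{lem:safe}, because $x$ is not started. Hence $\op{remove}(z)$ calls \op{raise} on $\vr{Next}[x]$.

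Every evaluation of $\op{right}(\vr{Root},x+1)$ that begins after $\tau$ returns at least $y$. By Lemma~\ref{lem:raise}, $\vr{Next}[x]\ge y$ once $\op{remove}(z)$ has returned.
\end{proof}

\subsection{RMR Complexity}

Each of \op{mark}, \op{right} and \op{left} makes at most one recursive call and takes $O(1)$ other steps. A recursive call reduces the size from $2^k$ to at most $2^{\lceil k/2\rceil}$. So \op{remove} and \op{find} take
\begin{equation}\label{eq:depth}
O(\log(2+\log_B m))
\end{equation}
steps, provided that leaf operations take $O(1)$ steps. For $B=2$ we store each bit in its own register, and the bound is $O(\log\log m)$. The query \op{next} takes one step.

Since $(u-1)+u(v-1)=n-1$, induction shows that a node of size $n$ has at most $n-1$ leaves below it. Every non-leaf node has at least three children and uses $O(1)$ words per child. The space is therefore $O(m)$. The recursion stack of \op{find} is determined by its argument and the branch taken at each level, so it needs $O(\log m)$ bits.

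Thus GLFI is efficient, with $T=O(\log\log m)$. Since $m$ is polynomial in $N$, Section~\ref{sec:generic} gives our main result.

\begin{theorem}\label{thm:main}
There is a deterministic abortable lock for $N$ processes that satisfies Mutual Exclusion, FCFS and Lockout Freedom, and has the following worst-case costs in both the CC and DSM models. A passage that enters the CS incurs $O(1)$ RMRs and exits in $O(1)$ steps. A passage that aborts incurs $O(\log\log N)$ RMRs and ends within $O(\log\log N)$ of its own steps after the signal. The lock uses read, write, compare-and-swap and fetch-and-increment on $O(N^4\log\log N)$ words of $O(\log N)$ bits.
\end{theorem}

\section{Wait-free Implementation of GapList Using Fetch-and-Add}\label{sec:faa}

Now let $B$ be the largest power of two that is at most $W$. As in \cite{am}, we keep $B$ bits in one word and set a bit by fetch-and-add. No carry arises, because each bit is set at most once. We use such words in two places.

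First, they serve as the leaves of GLFI. Each leaf operation is then a single step, so Theorem~\ref{thm:glfi} and the bound \eqref{eq:depth} apply with the new $B$.

Second, we divide the positions $0,1,2,\dots$ into \emph{blocks} of length $B$, and give block $j$ a word $\vr{Mask}[j]$, for $0\le j\le m'=\lfloor(m+1)/B\rfloor$. Let $G$ be an instance of GLFI with $m'$ slots. Implementation GLFA works as follows, where $j=\lfloor x/B\rfloor$.

\begin{itemize}
\item $\op{remove}(x)$ sets the bit of $x$ in $\vr{Mask}[j]$. If the response shows that this was the last zero bit, it calls $G.\op{remove}(j)$.
\item $\op{find}(x)$ reads $\vr{Mask}[j]$ and returns the first position after $x$ in this block whose bit is zero, if there is one. Otherwise it computes $j':=G.\op{find}(j)$, reads $\vr{Mask}[j']$, and returns $j'B$ plus the length of the initial run of ones in that word.
\item $\op{next}(x)$ does the same with $G.\op{next}$ in place of $G.\op{find}$.
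\end{itemize}

\subsection{Proof of Correctness}

\begin{theorem}
Implementation GLFA satisfies (G1) and (G2).
\end{theorem}
\begin{proof}
Blocks $0$ and $m'$ never fill, since they contain positions $0$ and $m+1$. So $G.\op{remove}$ is called only on slots of $G$, and at most once on each. A query consults $G$ only if $j<m'$, and then $j'\le m'$ by (G1) for $G$. Every position that a query skips was either seen with its bit set or lies in a block that filled. This gives (G1).

For (G2), let the removals of all slots strictly between $x$ and $y$ be complete before the query. Their bits are set, so a zero bit after $x$ in block $j$ is at position $y$ or later.

If the query consults $G$, let $\alpha=\lfloor y/B\rfloor$. For each block strictly between $j$ and $\alpha$, the call to $G.\op{remove}$ is complete. In the case of \op{next}, block $j$ does not fill before the query returns, because $x$ is not removed. Hence $j'\ge\alpha$ by (G2) for $G$. If $j'>\alpha$, the result exceeds $y$. If $j'=\alpha$, then $\alpha>j$, so the first $y-\alpha B$ bits of $\vr{Mask}[\alpha]$ are set and the result is at least $y$.
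\end{proof}

\subsection{RMR Complexity}

\begin{theorem}\label{thm:faa}
Suppose that fetch-and-add is also available on words of $W\ge c\log N$ bits. Then Theorem~\ref{thm:main} holds for $W$-bit words, with both bounds on an aborted passage replaced by $O(\log(2+\log_W N))$. Moreover, a history in which $k$ passages begin incurs $O(k)$ RMRs in total, in both models.
\end{theorem}
\begin{proof}
A query converts each mask that it reads into a position at once, so GLFA is efficient. By \eqref{eq:depth}, it has $T=O(\log(2+\log_B m))=O(\log(2+\log_W N))$. The worst-case bounds follow from Theorem~\ref{thm:generic}.

Outside of $G.\op{remove}$, each passage incurs $O(1)$ RMRs. Divide the cost of $G.\op{remove}(j)$ among the $B$ passages that filled block $j$. Each passage is charged at most once, and the charge is $O(T/B)=O(1)$, because $T=O(\log\log N)$ and $B=\Omega(\log N)$.
\end{proof}

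\section{Conclusion}\label{sec:conc}

Given fetch-and-increment, compare-and-swap and polynomial memory, a queue lock can support aborts while keeping FCFS order and constant worst-case cost for every passage that enters the CS. The only non-constant cost is one GapList removal in each aborted passage, which takes $O(\log\log N)$ steps.

We do not know whether constant worst-case cost is possible for aborts with standard primitives on $O(\log N)$-bit words. By Theorem~\ref{thm:generic}, an efficient GapList with constant-time removal would suffice. It is also open whether our bounds can be achieved in linear space, or without compare-and-swap.

\small
\begin{thebibliography}{99}

\bibitem{adt} Y.~Afek, D.~Dauber, and D.~Touitou. Wait-free made fast. In \emph{Proc.\ STOC}, 1995.

\bibitem{am} A.~Alon and A.~Morrison. Deterministic abortable mutual exclusion with sublogarithmic adaptive RMR complexity. In \emph{Proc.\ PODC}, pages 27--36, 2018.

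\bibitem{anderson} T.~Anderson. The performance of spin lock alternatives for shared-memory multiprocessors. \emph{IEEE Trans.\ Parallel Distrib.\ Syst.}, 1(1), 1990.

\bibitem{ahw} H.~Attiya, D.~Hendler, and P.~Woelfel. Tight RMR lower bounds for mutual exclusion and other problems. In \emph{Proc.\ STOC}, 2008.

\bibitem{bw} G.~Blelloch and Y.~Wei. LL/SC and atomic copy: constant time, space efficient implementations using only pointer-width CAS. In \emph{Proc.\ DISC}, 2020. arXiv:1911.09671.

\bibitem{cgw} D.~Chan, G.~Giakkoupis, and P.~Woelfel. Word-size RMR tradeoffs for recoverable mutual exclusion. In \emph{Proc.\ PODC}, 2023.

\bibitem{craig} T.~Craig. Building FIFO and priority-queuing spin locks from atomic swap. Technical Report 93-02-02, University of Washington, 1993.

\bibitem{dijkstra} E.~Dijkstra. Solution of a problem in concurrent programming control. \emph{Commun.\ ACM}, 8(9), 1965.

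\bibitem{gw} G.~Giakkoupis and P.~Woelfel. Randomized abortable mutual exclusion with constant amortized RMR complexity on the CC model. In \emph{Proc.\ PODC}, 2017.

\bibitem{golab} W.~Golab. Deconstructing queue-based mutual exclusion. Technical Report HPL-2012-100, Hewlett-Packard Labs, 2012. arXiv:1310.7397.

\bibitem{ghhw} W.~Golab, V.~Hadzilacos, D.~Hendler, and P.~Woelfel. Constant-RMR implementations of CAS and other synchronization primitives using read and write operations. In \emph{Proc.\ PODC}, 2007.

\bibitem{herlihy} M.~Herlihy. Wait-free synchronization. \emph{ACM Trans.\ Program.\ Lang.\ Syst.}, 13(1), 1991.

\bibitem{hw} M.~Herlihy and J.~Wing. Linearizability: a correctness condition for concurrent objects. \emph{ACM Trans.\ Program.\ Lang.\ Syst.}, 12(3), 1990.

\bibitem{farray} P.~Jayanti. $f$-arrays: implementation and applications. In \emph{Proc.\ PODC}, 2002.

\bibitem{jayanti03} P.~Jayanti. Adaptive and efficient abortable mutual exclusion. In \emph{Proc.\ PODC}, 2003.

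\bibitem{jj} P.~Jayanti and S.~Jayanti. Constant amortized RMR complexity deterministic abortable mutual exclusion algorithm for CC and DSM models. arXiv:1809.04561, 2018.

\bibitem{jp} P.~Jayanti and S.~Petrovic. Efficient and practical constructions of LL/SC variables. In \emph{Proc.\ PODC}, 2003.

\bibitem{km} D.~Katzan and A.~Morrison. Recoverable, abortable, and adaptive mutual exclusion with sublogarithmic RMR complexity. In \emph{Proc.\ OPODIS}, 2020. arXiv:2011.07622.

\bibitem{ko} J.~Ko. A lock-free binary trie. arXiv:2405.06208, 2024.

\bibitem{kulakowski} K.~Ku{\l}akowski. Dynamic concurrent van Emde Boas array. arXiv:1509.06948, 2015.

\bibitem{mcs} J.~Mellor-Crummey and M.~Scott. Algorithms for scalable synchronization on shared-memory multiprocessors. \emph{ACM Trans.\ Comput.\ Syst.}, 9(1), 1991.

\bibitem{michael} M.~Michael. Hazard pointers: safe memory reclamation for lock-free objects. \emph{IEEE Trans.\ Parallel Distrib.\ Syst.}, 15(6), 2004.

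\bibitem{overmars} M.~Overmars. \emph{The Design of Dynamic Data Structures}. LNCS 156, Springer, 1983.

\bibitem{pw} A.~Pareek and P.~Woelfel. RMR-efficient randomized abortable mutual exclusion. In \emph{Proc.\ DISC}, 2012. arXiv:1208.1723.

\bibitem{scott} M.~Scott. Non-blocking timeout in scalable queue-based spin locks. In \emph{Proc.\ PODC}, 2002.

\bibitem{scottscherer} M.~Scott and W.~Scherer. Scalable queue-based spin locks with timeout. In \emph{Proc.\ PPoPP}, 2001.

\bibitem{veb} P.~van Emde Boas. Preserving order in a forest in less than logarithmic time and linear space. \emph{Inform.\ Process.\ Lett.}, 6(3), 1977.

\end{thebibliography}
\end{document}
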